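# Empowering Humans Efficiently: A Tight 1−γ Threshold for Markov Assistants in Layered MDPs, Unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

An objective for assistance is useful only if an assistant can optimize it. Myers et al. (2024) train assistants to maximize *effective empowerment*, the information that a human's actions carry about a state Geom(1−γ) steps ahead. They propose it as a scalable successor to objectives that look one step ahead. We determine how closely a polynomial-time algorithm can approach the best Markov assistant when the tabular dynamics and the human's policy are known.

In layered MDPs, where the horizon is finite and the state records the time, maximizing one-step empowerment secures a 1−γ fraction of the optimum. For every fixed rational γ ∈ (0,1) and ε > 0, we prove that securing a 1−γ+ε fraction is NP-hard, even with two actions per agent. With a large constant number of actions, hardness holds for episodes of two steps, even if the assistant has a fixed amount of memory.

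In general MDPs the one-step rule loses at most a further log(e/(1−γ)) nats, while a purely multiplicative guarantee of even $2^{-|\mathcal S|}$ is NP-hard. Unless P = NP, measuring influence beyond the next state therefore cannot improve the worst-case approximation factor.

## 1 Introduction

An assistant should leave people in control of what happens to them. Empowerment turns this aim into a training objective that needs no model of the human's goals: the assistant is rewarded when the human's actions are informative about later states [1, 2].

Myers et al. [3] identify the one-step horizon of earlier objectives as a key limitation. Their effective empowerment measures influence on a state drawn from the discounted future. Their algorithm, Empowerment via Successor Representations (ESR), estimates this quantity contrastively and passes it to reinforcement learning (RL) as a reward. That reward depends on what the assistant does later, so the usual guarantees for planning in a Markov decision process (MDP) do not apply.

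How much of the available empowerment could any efficient successor to ESR guarantee? We remove every statistical difficulty by giving the algorithm the transition table and the human's policy. We compare its output with the best Markov assistant, the policy class used in [3]. For fixed rational γ, our results are as follows.

| Setting | Achieved by one-step empowerment | NP-hard to guarantee |
|---|---|---|
| Layered, two actions per agent | factor 1−γ | factor 1−γ+ε |
| Two steps, large constant number of actions | factor 1−γ | factor 1−γ+ε, even with constant memory |
| General MDPs, additive loss allowed | factor 1−γ, minus log(e/(1−γ)) | factor 1−γ+ε, minus $o(\log\lvert\mathcal S\rvert)$ |
| General MDPs, no additive loss | (no guarantee) | factor $2^{-\lvert\mathcal S\rvert}$ |

Our main contribution is the right-hand column. The middle column has a short proof and holds up to arbitrarily small rounding error.

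## 2 Related Work

Our analysis connects empowerment-based assistance with hardness of approximation.

**Empowerment and Assistance.** Empowerment was introduced as a channel capacity [1] and applied to assistance by Du et al. [2]. Myers et al. [3] evaluate the mutual information under the human's actual policy. Ellis et al. [4] motivate a method for coding assistants from the one-step version of that objective. Recent work relates empowerment to reward adaptation [5] and develops new estimators and optimizers [6, 7]. To our knowledge, neither an approximation guarantee nor a hardness result was known for the assistant's problem in [3].

**Complexity of Planning and Assistance.** Ananthakrishnan et al. [8] show that beating a factor 1−1/e is NP-hard in offline assistance games, where both policies are chosen to maximize a shared reward. Memoryless policies are hard to optimize under partial observability [9], whereas our states are fully observed. The closest results concern exact optimization. Kiefer and Tang [10] show that it is NP-complete to decide whether memoryless strategies can put two labelled MDPs at total variation distance one. Mumey and Gedeon [11] show that optimal mutual-information quantization is NP-complete.

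**Hardness of Approximation.** Our first reduction uses a robust form of hypergraph vertex cover. That statement, Lemma 6, follows from work of Guruswami and Lee [12] and is not new. We include an elementary proof using a test in the style of theirs and Håstad's [13]. Our second reduction follows the influence-decoding method of [14, 15] and uses the 2-to-1 Games Theorem [16, 17]. It exploits the difference between contraction of correlation and contraction of information, studied in [18].

## 3 The Computational Complexity of Empowerment

We first define the problem, then explain where the factor 1−γ comes from, and then state the lower bounds.

### 3.1 Preliminaries

Fix a rational γ ∈ (0,1). An *instance* consists of:

- finite sets $\mathcal S,\mathcal A_H,\mathcal A_R$ of states, human actions and robot actions;
- an initial distribution and dynamics $P(s'\mid s,a,b)$;
- a human policy $\pi_H(a\mid s)$.

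All probabilities are rational and listed explicitly. A *Markov assistant* is a possibly randomized policy $\pi(b\mid s)$. The two agents act simultaneously and independently given the state. Logarithms are natural, and $H_2$ is binary entropy.

An instance is *layered* if its states are partitioned into $\mathcal S_0,\dots,\mathcal S_T$, episodes start in $\mathcal S_0$, transitions lead from $\mathcal S_t$ to $\mathcal S_{t+1}$ for $t<T$, and all states of $\mathcal S_T$ are absorbing. It has *two steps* if $T=2$.

**Effective Empowerment.** Let $K$ be independent of the trajectory, with $\Pr(K=j)=(1-\gamma)\gamma^{j-1}$ for $j\ge1$, and let $s^+=s_{t+K}$. Following [3], define
$$
i_\pi(s)=I(a_t;s^+\mid s_t=s),\qquad
\mathcal E(\pi)=\mathbb E\sum_{t\ge0}\gamma^t\, i_\pi(s_t),\qquad
\mathcal E^*=\sup_{\pi\text{ Markov}}\mathcal E(\pi).
$$
The *one-step empowerment* $\mathcal E_1(\pi)$ is the same sum with $s_{t+1}$ in place of $s^+$.

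For a given rational policy, $\mathcal E(\pi)$ can be evaluated to polynomially many bits in polynomial time, by solving linear systems and taking logarithms. The difficulty lies in choosing the policy.

### 3.2 Intuition for the Threshold

With probability 1−γ, the state $s^+$ is the next state. The human's influence on it depends only on the current transition, so this part of the objective can be optimized by ordinary planning.

The remaining γ share depends on whether the assistant *preserves* that influence afterwards. Many trajectories pass through the same state, and they can need different actions there. Our reductions make these needs compatible when a formula is satisfiable. When it is unsatisfiable, every assistant forfeits nearly all of the γ share.

### 3.3 Lower Bounds for Empowerment Maximization

Our main result needs only two robot actions.

**Theorem 1 (Two actions).** *For every ε ∈ (0,1) there are a constant $c=c(\gamma,\varepsilon)>0$ and a reduction with the following property. Given a 3-CNF formula of size $n$ and an integer $k\ge2$, it constructs in time $\mathrm{poly}(n,k)$ a layered instance with two robot actions, $k$ human actions and a uniformly random human, such that*

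- *if the formula is satisfiable, then $\mathcal E^*\ge(1-\varepsilon)\,c\log k$;*
- *otherwise, $\mathcal E^*\le(1-\gamma+\varepsilon)\,c\log k$.*

**Corollary 2.** *For every ε > 0 there is $c'>0$ such that, unless P = NP, no polynomial-time algorithm always finds a Markov assistant with either of the following guarantees:*

1. *$\mathcal E(\pi)\ge(1-\gamma+\varepsilon)\mathcal E^*$ on layered instances with two actions per agent;*
2. *$\mathcal E(\pi)\ge(1-\gamma+\varepsilon)\mathcal E^*-c'\log|\mathcal S|$ on layered instances with two robot actions.*

The proofs are in Appendix A. The construction has many layers and rarely visited states, and one bit of memory would resolve its conflicts. Our second result removes these features at the cost of more actions.

Call a human *β-diffuse* if $\pi_H(a\mid s)\le e^\beta/|\mathcal A_H|$ for all $s,a$. Under the reward prior of [3], all returns lie in an interval of length one. A Boltzmann-rational human with coefficient β is therefore β-diffuse, for every such reward and every Markov assistant they respond to.

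In a two-step environment, an assistant *with $B$ memory states* may record an element of $[B]$ after the first step and use it at the second. The record may be any randomized function of the initial state and the human's first action. Markov assistants have $B=1$.

**Theorem 3 (Two steps).** *Fix β ≥ 0, an integer $B\ge1$ and ε > 0. For every sufficiently large fixed power of two $k$, it is NP-hard to distinguish the following cases for two-step environments with $k$ actions per agent.*

- *Some deterministic Markov assistant has $\mathcal E\ge(1-\varepsilon)\log k$ with every β-diffuse human.*
- *Every assistant with $B$ memory states has $\mathcal E\le(1-\gamma)\log k+\log B+\varepsilon$ with every β-diffuse human.*

*Neither $k$ nor the reduction depends on γ.*

The proof is in Appendix B. The human makes one consequential choice in these environments, so $\log k$ is the largest possible value. Both cases hold for all β-diffuse humans, so the gap persists when a Boltzmann-rational human adapts to a Markov assistant.

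## 4 Maximizing Empowerment with One-Step Rewards

We now show that the factor 1−γ is attained.

### 4.1 Algorithm Summary

**Algorithm 1.**

1. For each state $s$ and robot action $b$, compute $r(s,b)=I(a_t;s_{t+1}\mid s_t=s,\ b_t=b)$.
2. Average the dynamics over the human's policy.
3. Return an optimal deterministic policy $\hat\pi$ for the resulting MDP with reward $r$ and discount γ.

The algorithm plans over the full horizon and shortens only the horizon of the mutual information. It thus differs from the greedy ablation of [3], which shortens the planning horizon.

### 4.2 Approximation Guarantee

**Theorem 4.** *On every instance,*
$$
\mathcal E(\hat\pi)\ge(1-\gamma)\mathcal E^*-\log\frac e{1-\gamma}.
$$
*On layered instances, $\mathcal E(\hat\pi)\ge(1-\gamma)\mathcal E^*$. For ζ ∈ (0,1), both bounds can be achieved with $(1-\zeta)\mathcal E^*$ in place of $\mathcal E^*$ in time polynomial in the input size and $\log(1/\zeta)$.*

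*Proof.* Mutual information is convex in the channel, so
$$
I(a_t;s_{t+1}\mid s_t=s)\le\sum_b\pi(b\mid s)\,r(s,b),
$$
with equality for deterministic π. Hence $\hat\pi$ maximizes $\mathcal E_1$. Given $s_t$, the variables $a_t\to s_{t+1}\to s^+$ form a Markov chain. Therefore $\mathcal E(\pi)\le\mathcal E_1(\pi)$ for all π, and $\mathcal E^*\le\mathcal E_1(\hat\pi)$.

Let $Y=\mathbf 1\{K=1\}$, which is independent of $a_t$. Then
$$
i_\pi(s)\ \ge\ I(a_t;s^+,Y\mid s_t=s)-H_2(\gamma)\ \ge\ (1-\gamma)I(a_t;s_{t+1}\mid s_t=s)-H_2(\gamma).
$$
Summing over time and using $H_2(\gamma)/(1-\gamma)\le\log(e/(1-\gamma))$ gives the first bound.

In a layered instance the term $H_2(\gamma)$ can be dropped. If $s$ is in one of the last two layers, then $s^+=s_{t+1}$. Otherwise the layer of $s^+$ determines $Y$.

For the running time, suppose $\max\mathcal E_1>0$, since otherwise there is nothing to prove. Some reachable state $s$ then has an action with $r(s,b)>0$. Pinsker's inequality and the rationality of the input give $r(s,b)\ge2^{-\mathrm{poly}}$. Following a shortest path to $s$ shows that $\max\mathcal E_1\ge2^{-\mathrm{poly}}$. It therefore suffices to round $r$ to $\mathrm{poly}+O(\log(1/\zeta))$ bits and solve the MDP by linear programming. ∎

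Outside layered instances, some additive loss is necessary.

**Proposition 5.** *Unless P = NP, no polynomial-time algorithm always finds a Markov assistant with $\mathcal E(\pi)\ge2^{-|\mathcal S|}\mathcal E^*$ on general instances. This holds with two human actions and three robot actions.*

The proof is in Appendix C.

## 5 Discussion

One-step empowerment is an ordinary RL objective, while its multistep extension is hard to optimize even with perfect estimates. Unless P = NP, better representations, more data or a different polynomial-time planner cannot raise the worst-case factor for Markov assistants above 1−γ. A stronger guarantee must use structure in the environment or a richer class of assistants.

**Limitations.** Our results are worst-case and are consistent with the empirical gains reported in [3]. The constant $c$ in Theorem 1 is very small. The reductions use stochastic dynamics, and they do not cover assistants with unrestricted memory. We also leave open the smallest additive loss that can accompany the factor 1−γ in general MDPs.

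**Safety risks.** Training an assistant on a long-horizon empowerment objective does not certify that it preserves long-horizon control. In the environments of Theorem 3, it is hard even to tell whether such control is available.

## References

[1] A. Klyubin, D. Polani, C. Nehaniv. Empowerment: A universal agent-centric measure of control. *IEEE CEC*, 2005.

[2] Y. Du, S. Tiomkin, E. Kiciman, D. Polani, P. Abbeel, A. Dragan. AvE: Assistance via empowerment. *NeurIPS*, 2020.

[3] V. Myers, E. Ellis, S. Levine, B. Eysenbach, A. Dragan. Learning to assist humans without inferring rewards. *NeurIPS*, 2024.

[4] E. Ellis, V. Myers, J. Tuyls, S. Levine, A. Dragan, B. Eysenbach. Training LLM agents to empower humans. arXiv:2510.13709.

[5] C. Ji, V. Myers, S. Levine, B. Eysenbach. The geometry of empowerment. arXiv:2610.07796.

[6] C. Ji, V. Myers, J. Lin, A. Wingate, S. Levine, B. Eysenbach. Scaling empowered agents. arXiv:2610.13002.

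[7] I. Garg, V. Myers, Q. Li, C. Ji, B. Eysenbach, S. Levine. Measuring empowerment from offline data for intrinsically motivated exploration. arXiv:2610.24461.

[8] N. Ananthakrishnan, M. Bedaywi, M. Jordan, S. Russell, N. Haghtalab. Provably optimal learning algorithms for assistance games. arXiv:2607.08012.

[9] C. Lusena, J. Goldsmith, M. Mundhenk. Nonapproximability results for partially observable Markov decision processes. *JAIR*, 2001.

[10] S. Kiefer, Q. Tang. Comparing labelled Markov decision processes. *FSTTCS*, 2020.

[11] B. Mumey, T. Gedeon. Optimal mutual information quantization is NP-complete. *Neural Information Coding Workshop*, 2003.

[12] V. Guruswami, E. Lee. Strong inapproximability results on balanced rainbow-colorable hypergraphs. *Combinatorica*, 2018.

[13] J. Håstad. Some optimal inapproximability results. *JACM*, 2001.

[14] S. Khot, G. Kindler, E. Mossel, R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.*, 2007.

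[15] I. Dinur, E. Mossel, O. Regev. Conditional hardness for approximate coloring. *SIAM J. Comput.*, 2009.

[16] I. Dinur, S. Khot, G. Kindler, D. Minzer, M. Safra. Towards a proof of the 2-to-1 games conjecture? *STOC*, 2018.

[17] S. Khot, D. Minzer, M. Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. *Annals of Mathematics*, 2023.

[18] V. Anantharam, A. Gohari, S. Kamath, C. Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv, 2013.

[19] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.

[20] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

[21] E. Mossel, R. O'Donnell, K. Oleszkiewicz. Noise stability of functions with low influences: Invariance and optimality. *Annals of Mathematics*, 2010.

## Appendix A: Hardness with Two Actions

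We first establish a gap for a covering problem, and then embed many copies of that problem in one MDP.

A *label cover instance* is an explicit distribution over constraints $(u,w,\varphi)$. Here $u$ and $w$ come from disjoint sets of variables, and $\varphi:[R]\to[L]$. A labeling λ satisfies the constraint if $\varphi(\lambda(w))=\lambda(u)$. The *value* is the largest probability of satisfaction over all labelings.

**Fact A [19, 20].** *For every ζ > 0 there are $L,R$ and a polynomial-time reduction from 3-SAT to label cover that maps satisfiable formulas to value 1 and unsatisfiable formulas to value at most ζ.*

### A.1 A Robust Covering Problem

A *weighted hypergraph* consists of a distribution ν on a vertex set $V$ and a distribution on edges. Edges are tuples of vertices, with repetition allowed.

**Lemma 6** (cf. [12])**.** *For every η ∈ (0,1) there are an integer $\ell\ge1$, a constant δ > 0 and a polynomial-time reduction from 3-SAT to weighted hypergraphs with edges of length $2^\ell$, such that*

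- *if the formula is satisfiable, some set $C$ with $\nu(C)\le\eta$ meets every edge;*
- *otherwise, every set $X$ with $\nu(X)\ge\eta$ contains a random edge with probability at least δ.*

*Proof.* Set
$$
m=\lceil1/\eta\rceil,\qquad \theta=\frac{\eta^2}{32m},\qquad M=\lceil2/\theta\rceil+1,\qquad \tau=\frac{\theta^2}{16}.
$$
Apply Fact A with ζ so small that $M^2\zeta/\tau^2\le\frac12(\eta/2)^M$.

The vertices are the pairs $(w,y)$ with $y\in\mathbb Z_m^R$. Under ν, the variable $w$ has its marginal distribution and $y$ is uniform. An edge is drawn as follows.

1. Draw $u$, and then $(w_j,\varphi_j)$ for $j\in[M]$ independently given $u$.
2. Draw a uniform map $\sigma:[L]\to[M]$, and let $T_j=\{r\in[R]:\sigma(\varphi_j(r))=j\}$.
3. Draw independent uniform $z^j\in\mathbb Z_m^{T_j}$. For each $h\in\mathbb Z_m$, let $y^{j,h}$ equal $z^j+h\mathbf 1$ on $T_j$ and be independently uniform elsewhere.

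The edge lists all $(w_j,y^{j,h})$, padded by repetition to a fixed length $2^\ell$. All parameters are constants, so the hypergraph has polynomial size.

*Satisfiable case.* Let λ satisfy every constraint, and let $C=\{(w,y):y_{\lambda(w)}=0\}$. Then $\nu(C)=1/m\le\eta$. For $j=\sigma(\lambda(u))$ we have $\lambda(w_j)\in T_j$, so one of the $m$ shifts lies in $C$.

*Unsatisfiable case.* Let $f_w(y)=\mathbf 1\{(w,y)\in X\}$. Let $\omega_w(r)$ be the total squared Fourier mass of $f_w$ on nonzero frequencies whose first nonzero coordinate is $r$. By Parseval, $\sum_r\omega_w(r)\le1$. Define
$$
\omega^j(i)=\sum_{r\in\varphi_j^{-1}(i)}\omega_{w_j}(r),\qquad \bar\omega_u=\mathbb E[\omega^j\mid u].
$$
Label each $w$ according to $\omega_w$ and each $u$ according to $\bar\omega_u$, independently, assigning leftover probability arbitrarily. The expected satisfaction probability is at least $\mathbb E\|\bar\omega_u\|_2^2$. Hence, for $j\ne j'$,
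$$
\mathbb E\langle\omega^j,\omega^{j'}\rangle=\mathbb E\|\bar\omega_u\|_2^2\le\zeta. \tag{1}
$$

Call a label $i$ *heavy for $j$* if $\omega^j(i)\ge\tau$. Call the outcome of step 1 *good* if every $f_{w_j}$ has mean at least η/2 and no label is heavy for two indices.

A random $f_w$ has mean at least η/2 with probability at least η/2. By Jensen's inequality, all $M$ means are this large with probability at least $(\eta/2)^M$. By (1) and Markov's inequality, a shared heavy label occurs with probability at most $M^2\zeta/\tau^2$. Thus step 1 is good with probability at least $\frac12(\eta/2)^M$.

Fix a good outcome. There are at most $M/\tau$ heavy labels. With probability at least $(1-1/M)^{M/\tau}\ge4^{-1/\tau}$, the map σ sends none of them to the index for which it is heavy. Condition on this event. The values $\sigma(i)$ remain independent, and each equals a given $j$ with probability at most $1/(M-1)$. Therefore
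$$
W_j=\sum_i\omega^j(i)\,\mathbf 1\{\sigma(i)=j\}
$$
has mean at most θ/2 and variance at most $\tau/(M-1)$. Chebyshev's inequality gives $\Pr(W_j>\theta)\le1/(4(M-1))$. So all $W_j$ are at most θ with probability at least 1/2.

Fix such a σ, and let $g_j(z)=\mathbb E[f_{w_j}(y)\mid y_{T_j}=z]$. Its mean is at least η/2. Its variance is the Fourier mass of $f_{w_j}$ on nonzero frequencies supported in $T_j$, which is at most $W_j\le\theta$. Hence
$$
\Pr_z\big(g_j(z)<\eta/4\big)\le16\theta/\eta^2=1/(2m).
$$
With probability at least 1/2, all $m$ shifts of $z^j$ therefore have $g_j\ge\eta/4$. So all $m$ vertices of group $j$ lie in $X$ with probability at least $\frac12(\eta/4)^m$, independently across groups. The lemma follows with
$$
\delta=\tfrac14(\eta/2)^M\,4^{-1/\tau}\,\big(\tfrac12(\eta/4)^m\big)^M.\qquad∎
$$

### A.2 Connecting Covers to Empowerment

*Proof of Theorem 1.* Choose a rational $\eta\in(0,1/6]$ such that
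$$
\eta':=3\eta+H_2(3\eta)/\log2\le\varepsilon/2.
$$
Take the hypergraph, ℓ and δ from Lemma 6. Set
$$
J=\Big\lceil\frac4{\varepsilon\eta^2\delta}\Big\rceil,\qquad p_j=\frac\eta J\,\gamma^{(J-j)(\ell+2)}\quad(j\in[J]).
$$

**Construction.** The MDP has $J$ stages of $\ell+2$ steps each. Stage $j$ begins at a *gate* $g_j$, and the episode starts at $g_1$. The stage has a *junction* $(j,v,a)$ for each vertex $v\in V$ and *tag* $a\in[k]$. Two routes lead from the gate to the junctions, each in $\ell+1$ steps.

- *Transit route, with probability $1-p_j$.* Nature draws an edge $e$ and an independent uniform tag $a$. The robot descends a binary tree of depth ℓ, specific to $(j,e,a)$, to select a vertex $v\in e$. It arrives at $(j,v,a)$.
- *Decision route, with probability $p_j$.* The process follows a path of ℓ states ending at $d_j$. The human's action $a$ at $d_j$ leads to $(j,v,a)$, where nature draws $v\sim\nu$.

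At a junction the robot has two actions. *Pass* leads to $g_{j+1}$ and erases the tag. *Store* enters a path of states that display only $a$ and the current layer, and that continues to the last layer. The gate $g_{J+1}$ and the ends of these paths are absorbing.

The instance is layered and has size $\mathrm{poly}(n,k)$. The human's action matters only at the states $d_j$, and $d_j$ lies in layer $(j-1)(\ell+2)+\ell$. Let $m_j$ be the probability of reaching $g_j$. The choice of $p_j$ gives
$$
\mathcal E(\pi)=\frac cJ\sum_{j=1}^Jm_j\,i_\pi(d_j),\qquad c=\eta\,\gamma^{(J-1)(\ell+2)+\ell}. \tag{2}
$$

**Satisfiable case.** In each tree, select a vertex of the cover $C$. Pass at junctions with $v\in C$ and store at all others. Every transit route then reaches the next gate, so $m_j\ge1-\sum_ip_i\ge1-\eta$.

From $d_j$, nature draws $v\notin C$ with probability at least 1−η, and in that case $s^+$ displays the human's action. Fano's inequality gives
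$$
i_\pi(d_j)\ge(1-\eta)\log k-H_2(\eta)\ge(1-\eta')\log k.
$$
By (2), $\mathcal E(\pi)\ge(1-\varepsilon)c\log k$.

**Unsatisfiable case.** Fix any Markov assistant. Let $\kappa_j(v,a)$ be its probability of storing at $(j,v,a)$. Let $\kappa_j$ be the average over $v\sim\nu$ and uniform $a$. Call stage $j$ *active* if $\kappa_j\ge3\eta$.

Two steps after $d_j$, the state is $g_{j+1}$ with probability $1-\kappa_j$, and otherwise it is one of $k$ stored tags. At an inactive stage its entropy is at most $H_2(\kappa_j)+\kappa_j\log k\le\eta'\log k$. Conditioning on whether $K=1$ and applying data processing gives
$$
i_\pi(d_j)\le(1-\gamma+\eta')\log k\qquad\text{at inactive stages}. \tag{3}
$$
At active stages we use $i_\pi(d_j)\le\log k$, and show that these stages have little total weight.

Fix an active stage, and let $X_a=\{v:\kappa_j(v,a)\ge\eta\}$. At least an η fraction of tags have $\nu(X_a)\ge\eta$, since otherwise $\kappa_j<3\eta$. For each such tag, the random edge lies inside $X_a$ with probability at least δ. The robot then stores with probability at least η, whichever vertex it selects. Since $p_j\le1/2$,
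$$
m_{j+1}\le(1-\eta^2\delta/2)\,m_j.
$$
The sequence $m_j$ is nonincreasing, so
$$
\sum_{j\text{ active}}m_j\le\frac2{\eta^2\delta}\le\frac{\varepsilon J}2.
$$
Combining this with (2) and (3) gives $\mathcal E(\pi)\le(1-\gamma+\varepsilon)c\log k$. ∎

*Proof of Corollary 2.* We may assume ε ≤ γ. Apply Theorem 1 with ε/4. For part 1 take $k=2$. For part 2 take $k=\max(n,2)$, so that $\log|\mathcal S|\le C_0\log k$ for a constant $C_0$, and set $c'=\varepsilon c/(4C_0)$.

On a satisfiable formula, either guarantee yields $\mathcal E(\pi)\ge(1-\gamma+\varepsilon/2)c\log k$. On an unsatisfiable formula, every policy has $\mathcal E(\pi)\le(1-\gamma+\varepsilon/4)c\log k$. Evaluating the returned policy therefore decides 3-SAT. ∎

## Appendix B: Hardness with Two Steps

We encode the human's action in a long noisy vector, which the assistant must compress to one symbol. Copying a suitable coordinate preserves almost all of the information. Any rule without influential coordinates preserves almost none.

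**Fact B (2-to-1 Games Theorem [16, 17]).** *For every ζ > 0 there are $L,R$ for which it is NP-hard to distinguish label cover instances of value at least 1−ζ from those of value at most ζ, even when every φ has at most two preimages of each label.*

Let $G=\mathbb F_2^q$. For $g:G^N\to\mathbb R$, let $\mathrm{Inf}_i^{\le d}(g)$ be its squared Fourier mass on frequencies that are nonzero in coordinate $i$ and have at most $d$ nonzero coordinates. Inner products and means are taken under the uniform distribution.

**Fact C (Majority Is Stablest [15, 21]).** *Let $U$ be a symmetric Markov operator on $G$ whose nontrivial eigenvalues have absolute value at most ρ < 1. For every α > 0 there are $d$ and τ > 0, independent of $N$, such that every $g:G^N\to[0,1]$ with $\max_i\mathrm{Inf}^{\le d}_i(g)<\tau$ satisfies*
$$
\langle g,U^{\otimes N}g\rangle\le(\mathbb Eg)^{2/(1+\rho)}+\alpha.
$$

The cited theorem has the Gaussian noise stability of a halfspace of measure $\mathbb Eg$ on the right. Gaussian hypercontractivity bounds that quantity by the displayed power.

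### B.1 Low-Influence Rules Lose the Information

Let $q\ge2$ and $k=2^q$. Fix a multiset $D$ of $4q^3$ elements of $G$ on which every nontrivial character has average at most $1/q$ in absolute value. Such a multiset exists: by Hoeffding's inequality, a random one fails with probability at most $2\cdot2^qe^{-2q}<1$.

Let $\mathsf T$ be the operator that adds an independent uniform element of $D$ to each coordinate. Let $\mathcal Z=G^B$.

**Lemma 7.** *There are $d$ and τ > 0, independent of $N$, with the following property. Let $g_z:G^N\to[0,1]$, for $z\in\mathcal Z$, satisfy $\sum_zg_z=1$ and $\mathrm{Inf}_i^{\le d}(g_z)<\tau$ for all $i,z$. If $X$ is uniform on $G^N$ and $\Pr(Z=z\mid X)=\mathsf Tg_z(X)$, then*
$$
I(X;Z)\le\varepsilon_q:=\log\Big(\frac{4^{B/q}}{1-1/q}+\frac1q\Big).
$$

*Proof.* Apply Fact C to two steps of the noise, with $\rho=q^{-2}$ and $\alpha=(q|\mathcal Z|)^{-2}$. Writing $\mu_z=\mathbb Eg_z$, we obtain
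$$
\|\mathsf Tg_z\|_2^2=\langle g_z,\mathsf T^2g_z\rangle\le\mu_z^{2-2\rho}+\alpha.
$$
Let $\mu'_z=(1-1/q)\mu_z+1/(q|\mathcal Z|)$. Mutual information is at most the average divergence from any fixed reference distribution. With Jensen's inequality, this gives
$$
I(X;Z)\le\log\sum_z\frac{\|\mathsf Tg_z\|_2^2}{\mu'_z}
\le\log\Big(\frac{\sum_z\mu_z^{1-2\rho}}{1-1/q}+\alpha q|\mathcal Z|^2\Big).
$$
By concavity, $\sum_z\mu_z^{1-2\rho}\le|\mathcal Z|^{2\rho}=4^{B/q}$. ∎

### B.2 Connecting Labelings to Empowerment

*Proof of Theorem 3.* Since $\varepsilon_q\to0$, every sufficiently large $q$ satisfies
$$
e^\beta(\varepsilon_q+1/q)\le\varepsilon,\qquad \beta+\log(16q^3)+1\le\varepsilon\log k.
$$
Fix such a $q$, and take $d,\tau$ from Lemma 7. Apply Fact B with ζ so small that
$$
\zeta\log k\le1,\qquad (4d\zeta/\tau^2)\log|\mathcal Z|\le1/q.
$$
For each constraint, fix an injection $\iota:[R]\to[L]\times\{1,2\}$ whose first component is φ.

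**Construction.** Both action sets are $G$.

- The initial state is $s_0=(u,x)$, where $u$ has its marginal distribution and $x$ is uniform in $G^{[L]\times\{1,2\}}$.
- The human chooses $a$. Nature draws $(w,\varphi)$ given $u$, and independent uniform $\xi_r\in D$. The next state is $s_1=(w,y)$, where $y_r=x_{\iota(r)}+a+\xi_r$ for $r\in[R]$.
- The robot's action at $s_1$ becomes the absorbing state $s_2\in G$.

All other actions have no effect. The environment has polynomial size. The layer of $s^+$ reveals whether $K=1$, so
$$
\mathcal E=(1-\gamma)I(a;s_1\mid s_0)+\gamma I(a;s_2\mid s_0). \tag{4}
$$

**Value at least 1−ζ.** Take a labeling λ achieving this value, and let the robot output $y_{\lambda(w)}$. When the sampled constraint is satisfied,
$$
s_2-a\in\{x_{\lambda(u),1},\,x_{\lambda(u),2}\}+D.
$$
The pair $(s_0,s_2)$ then confines $a$ to at most $2|D|$ values. Conditioning on whether the constraint is satisfied gives
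$$
H(a\mid s_0,s_2)\le\log2+\log(2|D|)+\zeta\log k\le\log(16q^3)+1.
$$
A β-diffuse human has $H(a\mid s_0)\ge\log k-\beta$. Thus $I(a;s_2\mid s_0)\ge(1-\varepsilon)\log k$. By data processing, $I(a;s_1\mid s_0)$ is at least as large, and (4) gives the first case.

**Value at most ζ.** Fix an assistant with $B$ memory states. Given $s_1$, independently sample the action it would take in each memory state, and call the resulting vector $Z\in\mathcal Z$. We may take $s_2$ to be the coordinate of $Z$ selected by the actual memory state. Hence
$$
I(a;s_2\mid s_0)\le I(a;Z\mid s_0)+\log B. \tag{5}
$$
Define
$$
f_{w,z}(y)=\Pr\big(Z=z\mid s_1=(w,y)\big),\qquad g_{u,z}(x)=\mathbb E\big[f_{w,z}(x\circ\iota)\mid u\big].
$$
Since ι is injective, $\Pr(Z=z\mid u,x,a)=\mathsf Tg_{u,z}(x+a\mathbf 1)$.

Let $I_u$ be the mutual information of the channel $X\mapsto(\mathsf Tg_{u,z}(X))_z$ with uniform input, and let $\mu_u$ be its output distribution. Use $\mu_u$ as the reference distribution. Divergences are nonnegative, $\pi_H\le e^\beta/k$, and $x+a\mathbf 1$ is uniform for each fixed $a$. Therefore
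$$
I(a;Z\mid s_0)\le\mathbb E_{u,x}\sum_a\pi_H(a\mid u,x)\,D_{\rm KL}\big(\Pr(Z=\cdot\mid u,x,a)\,\|\,\mu_u\big)\le e^\beta\,\mathbb E_uI_u. \tag{6}
$$

Call $u$ *bad* if $\mathrm{Inf}^{\le d}_{(i,h)}(g_{u,z})\ge\tau$ for some $z$ and some coordinate $(i,h)\in[L]\times\{1,2\}$. We bound the probability of bad $u$ by constructing a labeling. For each bad $u$, fix such a witness and give $u$ the label $i$. Give each $w$ a uniform label from
$$
\Lambda_w=\{r:\ \mathrm{Inf}^{\le d}_r(f_{w,z})\ge\tau/2\text{ for some }z\},
$$
if this set is nonempty. Label all remaining variables arbitrarily. We have $|\Lambda_w|\le2d/\tau$, because
$$
\sum_{z,r}\mathrm{Inf}_r^{\le d}(f_{w,z})\le d\sum_z\|f_{w,z}\|_2^2\le d.
$$

Influence is convex in the function and is at most one here. So for a bad $u$, with probability at least τ/2 over its constraints, the map $x\mapsto f_{w,z}(x\circ\iota)$ has influence at least τ/2 at $(i,h)$. On that event $(i,h)=\iota(r)$ for some $r\in\Lambda_w$, and $\varphi(r)=i$.

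The labeling thus has expected satisfaction probability at least $\Pr(u\text{ bad})\,\tau^2/(4d)$. It follows that $\Pr(u\text{ bad})\le4d\zeta/\tau^2$.

For bad $u$ we have $I_u\le\log|\mathcal Z|$, and for all other $u$ Lemma 7 gives $I_u\le\varepsilon_q$. Hence $\mathbb EI_u\le\varepsilon_q+1/q$. By (5) and (6), $I(a;s_2\mid s_0)\le\log B+\varepsilon$. Since $I(a;s_1\mid s_0)\le\log k$, equation (4) gives the second case. ∎

## Appendix C: The Additive Loss Cannot Be Removed

When states can be revisited, later random events can mask the effect of the human's action. We make avoiding this equivalent to satisfying a formula.

*Proof of Proposition 5.* Take a 3-CNF formula with $n$ variables and $m$ clauses, and let $\delta\in(0,1/2]$ be chosen below. The states are $v_1,\dots,v_{n+1}$, one state per literal, one state per clause, a decision state $d$, and absorbing states $o,g_0,g_1$. The episode starts at $v_1$, and the human's actions are uniform bits.

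- At $v_i$ with $i\le n$, the robot selects one of the two literals of variable $i$.
- At a literal of variable $i$, it either continues to $v_{i+1}$ or exits to $o$.
- From $v_{n+1}$, nature moves to $d$, $g_0$ or $g_1$, each with probability 1/3.
- At $d$, the human's action $a$ leads to $g_a$ with probability δ, and otherwise to a uniformly random clause.
- At a clause, the robot selects one of its literals.

Only $d$ contributes to $\mathcal E$.

**Satisfiable case.** Fix a satisfying assignment. Select the false literal at each $v_i$ and a true literal at each clause. Continue at false literals and exit at true ones. The process reaches $d$ at time $2n+1$ with probability 1/3, and every clause leads to $o$. So $i_\pi(d)=\delta\log2$, and
$$
\mathcal E^*\ge\tfrac13\gamma^{2n+1}\delta\log2.
$$

**Unsatisfiable case.** Fix a Markov assistant, and let $p$ be its probability of reaching $v_{n+1}$ from $v_1$. If $p=0$ then $\mathcal E(\pi)=0$, so assume $p>0$.

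For each variable, declare false the literal with the larger probability of continuing, breaking ties arbitrarily. Some clause has only false literals. A false literal of variable $i$ leads to $v_{i+1}$ at least as often as $v_i$ does. From that clause, the process therefore reaches $v_{n+1}$ within $2n$ steps with probability at least $p$.

Given action $a$ at $d$, the law of $s^+$ is $\delta\mathbf 1_{g_a}+(1-\delta)\mu$, where μ does not depend on $a$. The preceding argument shows that $\mu(g_0)$ and $\mu(g_1)$ are at least $\gamma^{2n+1}p/(3m)$. Bounding the KL divergence by the $\chi^2$ divergence gives
$$
i_\pi(d)\le\sum_{h\in\{0,1\}}\frac{(\delta/2)^2}{(1-\delta)\mu(g_h)}\le\frac{3m\delta^2}{\gamma^{2n+1}p}.
$$
The expected discounted number of visits to $d$ is at most $\gamma^{2n+1}p/(3(1-\gamma))$. Hence $\mathcal E(\pi)\le m\delta^2/(1-\gamma)$.

Set $\delta=2^{-|\mathcal S|}(1-\gamma)\gamma^{2n+1}/(10m)$, which has polynomially many bits. The lower bound in the satisfiable case then exceeds $2\cdot2^{|\mathcal S|}$ times the upper bound in the unsatisfiable case. Evaluating the output of a $2^{-|\mathcal S|}$-approximation algorithm would decide 3-SAT. ∎
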